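# DP-SiFT: Near-Minimax Private Low-Rank Gaussian Regression under Mean-Shift Contamination

Claude

*Autonomous unpublished manuscript*

## Abstract

The error bound of DP-RoLL, a recent method for private low-rank learning with outlying rows, does not vanish at a fixed contamination fraction $\alpha$. We study how far it can be improved for linear regression with standard Gaussian predictors and noise, bounded coefficients, and small known $\alpha$. The outlying shifts may depend on the predictors but not on the noise. With $p$ predictors, $m$ responses and rank $r$, write $d=r(p+m)$ and $\eta_q=\sqrt{q/n}+q/(n\epsilon)$. For $\epsilon\le1$, $\delta\le\epsilon^2/d$ and $\eta_d\le 1$, we show that the minimax Frobenius error under $(\epsilon,\delta)$-differential privacy has order
$$\eta_d+\frac{\alpha}{\sqrt{\log(e+\alpha/\eta_p)}},$$
unless $\alpha/\eta_d$ lies between $1$ and $\log^{10}(d/p)$. Inside that window, our bounds differ by at most a factor of order $\sqrt{\log(ed/p)}$. Reducing the error to $\alpha/\Lambda$ multiplies the sample size by $e^{\Theta(\Lambda^2)}$. This factor also multiplies the cost of privacy, but it is paid only on the $p$ predictors and not on all $d$ parameters. Our estimator is purely private and takes exponential time.

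## 1 Introduction

Reduced-rank regression pools information across related responses. When some records are corrupted, a standard model gives each of them its own shift (She & Owen, 2011; She & Chen, 2017):
$$y_i=B^{*\top}x_i+\gamma_i+\xi_i,\qquad i=1,\dots,n. \tag{1}$$
Here $B^*\in\mathbb R^{p\times m}$ has rank at most $r$, $\xi_i$ is noise, and at most $\alpha n$ rows $\gamma_i$ of the shift matrix $\Gamma$ are nonzero.

DP-RoLL (Anonymous, 2026) fits this model under differential privacy (DP) with $T$ noisy gradient steps. Apart from an optimization term, its equation 15 bounds the squared error by a multiple of
$$\frac dn+\alpha(m+\log n)+\frac{\sigma_{\rm DP}^2\{d+\log(nT)\}}{n},\qquad d=r(p+m), \tag{2}$$
where $\sigma_{\rm DP}^2$ is the variance of the gradient noise. This bound suggests that outliers leave a permanent error, that this error grows with the number of responses, and that privacy is a separate additive charge. Robust estimators can reduce the middle term to $\alpha^2$, which is still a floor.

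We show that none of these three features is intrinsic to the Gaussian model. Our main *contributions* are as follows: 1) We construct DP-SiFT (subspace identification and Fourier testing), a private estimator whose error falls below the floor, even when the outlying rows are chosen after seeing the design. 2) We prove a lower bound under approximate DP, which matches outside a polylogarithmic window. 3) We show that going below the floor is exponentially expensive per predictor and only polynomially expensive per parameter. The precise assumptions are stated at the start of Section 3.

**Notations.** The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, and $\|\cdot\|_*$ is the nuclear norm. The letters $c,C$ denote positive universal constants, and $\lesssim,\asymp$ hide such constants. We write $\operatorname{av}_{\mathcal S}a_i=n^{-1}\sum_{i\in\mathcal S}a_i$, omitting $\mathcal S$ when it contains all rows. We set $0/0=0$ and
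$$\eta_q=\sqrt{q/n}+q/(n\epsilon),\qquad L=\log(e+\alpha/\eta_p).$$

## 2 Related Work

**Robust Low-Rank Regression.** She & Chen (2017) obtain essentially minimax rates for recovering the regression function together with the shifts. We estimate $B^*$ alone. Under Huber contamination, Gao (2020) attains error $\sqrt{d/n}+\alpha$.

**Estimation below the Contamination Level.** Building on the Fourier approach of Cai & Jin (2010), Kotekal & Gao (2024) find the rate $n^{-1/2}+\alpha/\sqrt{\log(e+n\alpha^2)}$ for a scalar Gaussian mean with a small fraction of shifts. Diakonikolas et al. (2025) show that for a multivariate mean, the dimension and the exponential cost of accuracy enter additively. We borrow Fourier testing and frequency matching from the former works. From the latter we borrow the idea of locating a small subspace through reweighted second moments. These works treat neither regression nor privacy.

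The closest regression result is Diakonikolas et al. (2026), with rate $\sqrt{p/n}+\alpha/\sqrt{\log(e+n\alpha^2/p)}$ for one response and no privacy. Their corrupted rows are selected independently of the design, and the gain comes from rows with large covariates. In our model exactly those rows may be corrupted, as happens in the synthetic experiments of DP-RoLL. Our gain comes from the noise distribution.

**Private Robust Learning.** Liu et al. (2023) and Anderson et al. (2025) study private robust regression with one response. Hopkins et al. (2023) and Asi et al. (2023) convert robust estimators into private ones. These works allow arbitrary corruptions, under which an error floor remains. Appendix A summarizes the comparison.

## 3 DP-SiFT Framework

Throughout, we make the following assumptions in (1).

- The $x_i$ are i.i.d. $N(0,I_p)$. The $\xi_i$ are i.i.d. $N(0,I_m)$ and independent of $(X,\Gamma)$.
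- The support and values of $\Gamma$ may depend on $B^*$, on the design $X$, and on further randomness.
- $B^*\in\mathcal B=\{B:\operatorname{rank}B\le r,\ \|B\|\le1\}$, where $1\le r\le p\wedge m$.
- $\epsilon\in(0,1]$, and $\alpha\in(0,\alpha_0]$ is known, where $\alpha_0$ is a small universal constant.

Privacy must hold for all pairs of datasets differing in one record $(x_i,y_i)$. The minimax error is
$$\mathfrak R=\inf\Big\{t:\ \text{some $(\epsilon,\delta)$-DP }\hat B\text{ has }\sup_{B^*,\Gamma}\mathbb P(\|\hat B-B^*\|>t)\le10^{-3}\Big\}.$$

**Independent copies.** We first apply Gaussian data fission (Leiner et al., 2025). Draw independent $g_{i0},\dots,g_{i4}\sim N(0,5I_m)$ and set $y_i^{(j)}=y_i+g_{ij}-\frac15\sum_{j'}g_{ij'}$. Given $(X,\Gamma)$, these copies are independent with law $N(B^{*\top}x_i+\gamma_i,5I_m)$.

**Fourier selection.** A cone $\mathcal L$ of matrices has *size* $q\ge1$ if its unit ball has a $u$-net of at most $(3/u)^q$ points for every $u\in(0,1]$. A subspace of dimension at most $q$ has size $q$. The cone $\mathcal L_{2r}$ of matrices of rank at most $2r$ has size $C_0d$ (Appendix B.1).

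The routine $\mathrm{Select}(\mathcal C,\mathcal L,t,\lambda)$ takes a compact set $\mathcal C$ of diameter at most 2 with $\mathcal C-\mathcal C\subset\mathcal L$. Let $\mathcal A$ be a maximal $t$-separated subset of $\mathcal C$. Let $\mathcal U$ be a smallest $1/40$-net of the unit ball of $\mathcal L$, and let $\Omega=\{\lambda,\lambda/2,\lambda/4,\dots\}\cap[1/48,\infty)$. Using one copy of the responses, define
$$s(A)=\max_{\omega\in\Omega,\ \Delta\in\mathcal U}\ e^{5\omega^2/2}\operatorname{av}\sin\Big(\omega\Big\langle y_i^{(j)}-A^\top x_i,\frac{\Delta^\top x_i}{\|\Delta^\top x_i\|}\Big\rangle\Big). \tag{3}$$
The routine returns $A\in\mathcal A$ with probability proportional to $\exp\{-n\epsilon s(A)/(12e^{5\lambda^2/2})\}$.

At frequency $\lambda$, this test resolves errors of order $\alpha/\lambda$, at a cost of $e^{O(\lambda^2)}$ per dimension searched. We therefore shrink the search space first.

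**Subspace identification.** Given a pilot $A_0$ and an integer $\lambda$, put
$$\zeta=1/\lambda,\qquad k=\lambda^{14},\qquad h=\lambda^9,\qquad z_i^{(j)}=y_i^{(j)}-A_0^\top x_i.$$
Let $\mathcal N$ be a smallest $\zeta$-net of the unit ball of $\mathcal L_{2r}$. Start from $\mathcal W_0=\{0\}$, $K_{i0}=0$ and $w_{i0}=1$. For $l=1,\dots,k$, do the following.

1. For $M\in\mathcal N$, let $\Delta(M)$ be the projection of $M$ onto $\mathcal W_{l-1}^\perp$, divided by its norm. With $\delta_i=\Delta(M)^\top x_i$, define
$$\Phi_l(M)=\operatorname{av}\ w_{i,l-1}\sin(\zeta\langle z_i^{(1)},\delta_i\rangle)\big\{\sin(\zeta\langle z_i^{(2)},\delta_i\rangle)+\zeta^2\big\}. \tag{4}$$
2. Draw $M_l$ with probability proportional to $\exp\{n\epsilon\Phi_l(M)/(24k)\}$. Put $\Delta_l=\Delta(M_l)$ and $\delta_{il}=\Delta_l^\top x_i$.
3. Let $\mathcal W_l$ be the span of $\mathcal W_{l-1}$, $\Delta_l$, and all $uv^\top$, where $u\in\mathbb R^p$ and $v$ is a right singular vector of $\Delta_l$ with singular value above $1/k$.
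4. Put $v_{il}=\zeta e^{-5\zeta^2\|\delta_{il}\|^2/2}\delta_{il}$ and $K_{il}=K_{i,l-1}+v_{il}v_{il}^\top$. Set
$$Q_{il}=z_i^{(3)\top}K_{il}z_i^{(3)}-5\operatorname{tr}K_{il},\qquad w_{il}=\mathbb I\{\|K_{il}\|\le\sqrt k,\ Q_{il}\le h\}.$$

Step 3 uses at most $k^2$ singular vectors, so $\dim\mathcal W_k\le2pk^3$.

**The estimator.** The constants $c_0,C_1,C_2,\lambda_0$ are fixed in Appendix B. If $\eta_d>c_0$, return $0$. Otherwise use copy 0 to compute
$$A_0=\mathrm{Select}(\mathcal B,\ \mathcal L_{2r},\ \alpha+e^3\eta_{C_0d},\ 1).$$
Let $\lambda\ge\lambda_0$ be the largest integer such that
$$\lambda^{20}\eta_d\le\alpha\quad\text{and}\quad e^{4\lambda^2}\eta_p\le\alpha. \tag{5}$$
If there is none, return $A_0$. Otherwise compute $\mathcal W_k$, put $\rho=2C_1\alpha$, and use copy 4 to return
$$\hat B=\mathrm{Select}\big(\{A_0+W:W\in\mathcal W_k,\ \|W\|\le1\},\ \mathcal W_k,\ C_2\rho/\lambda,\ \lambda\big).$$

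**Remark 1 (Predictors versus Responses).** Outliers can hide an error in a direction only by creating excess variance there, and (4) rewards both an unhidden error and excess variance. An outlier that does this in many nearly orthogonal response directions makes $Q_{il}$ large and is dropped. However, orthogonal matrices $u_1v^\top$ and $u_2v^\top$ give the same response direction on every row. Step 3 therefore adds all of $\mathbb R^p\otimes v$ at once. Theorem 4 shows that the resulting factor $p$ is unavoidable.

## 4 Theoretical Analysis

All results in this section are under the assumptions of Section 3. Proofs are in Appendix B.

### 4.1 Differential Privacy Guarantees

**Theorem 2.** *DP-SiFT is $(\epsilon,0)$-DP.*

As in DP-RoLL, the internal state of a row depends only on that row and on earlier outputs.

### 4.2 Non-asymptotic Error Analysis

**Theorem 3.** *For every $B^*\in\mathcal B$ and every admissible $\Gamma$, with probability at least $0.999$,*
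$$\|\hat B-B^*\|\lesssim1\wedge\Big\{\eta_d+\alpha\Big(\frac{\eta_d}{\alpha}\Big)^{1/20}+\frac{\alpha}{\sqrt L}\Big\}. \tag{6}$$

The squared error is thus always $O(d/n+d^2/(n\epsilon)^2+\alpha^2)$. For comparison, (2) assumes that gradient clipping is inactive. For Gaussian data and $\delta\le1/2$, this forces $\sigma_{\rm DP}^2\gtrsim pm/\epsilon^2$. Its privacy term is then at least of order $d^2/(n\epsilon^2)$, and its contamination term is $\alpha(m+\log n)$.

### 4.3 Minimax Lower Bound

**Theorem 4.** *If $0\le\delta\le\epsilon^2/d$, then*
$$\mathfrak R\gtrsim1\wedge\Big\{\eta_d+\alpha\Big(\frac{\eta_d}{\alpha}\Big)^{1/2}+\frac{\alpha}{\sqrt L}\Big\}. \tag{7}$$

The two bounds differ only in the exponent of the middle term.

**Corollary 5.** *Let $\delta\le\epsilon^2/d$. If $\alpha\le\eta_d$, or $\alpha\ge\eta_d\log^{10}(d/p)$, or $d\lesssim p$, then*
$$\mathfrak R\asymp1\wedge\Big\{\eta_d+\frac{\alpha}{\sqrt{\log(e+\alpha/\eta_p)}}\Big\}. \tag{8}$$
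*In every case, (6) and (7) differ by a factor $O(\sqrt{\log(ed/p)})$.*

Some window must be excluded. By (7), formula (8) is false when $1\ll\alpha/\eta_d\ll\log(d/p)$.

**Corollary 6.** *Let $\delta\le\epsilon^2/d$ and $n_q=q/\alpha^2+q/(\alpha\epsilon)$. For $\Lambda$ above a universal constant, $\mathfrak R\le\alpha/\Lambda$*

- *requires $n\gtrsim\Lambda^2n_d+e^{c\Lambda^2}n_p$, and*
- *holds whenever $n\ge C\Lambda^{40}n_d+e^{C\Lambda^2}n_p$.*

## 5 Illustrative Regimes

Here $\alpha$ is fixed and $\delta\le\epsilon^2/d$.

**No error floor.** Fix $p,m,r,\epsilon$. As $n\to\infty$, $\mathfrak R^2\asymp\alpha^2/\log n$, whereas (2) does not tend to zero.

**Privacy and contamination do not add.** Fix $p,m,r$ and take $\epsilon=(\log n)/n$. With privacy and no outliers, squared error $O(1/\log^2n)$ is attainable. With outliers and no privacy, $O(1/\log n)$ is attainable. With both, $\mathfrak R^2$ has order $1/\log\log n$.

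**Responses are cheaper than predictors.** Fix $\epsilon$, and take $r=1$ and $n=\lceil N\log^{22}N\rceil$. The shapes $(p,m)=(N,1)$ and $(1,N)$ have the same $d$. Their minimax squared errors have orders $1/\log\log N$ and $1/\log N$, respectively.

## 6 Conclusion

We determined the minimax error of private low-rank Gaussian regression with shifted rows, outside a polylogarithmic window. The correct exponent inside the window remains open. Our estimator is inefficient and relies on known Gaussian noise, whereas DP-RoLL is efficient and covers general losses. The lower bound applies to every method whose guarantees cover this Gaussian case.

## A Comparison with Representative Related Work

| Work | Regression | Low rank | Private | Error vanishes at fixed $\alpha$ |
|---|---|---|---|---|
| She & Chen (2017); Gao (2020) | ✓ | ✓ | × | × |
| Kotekal & Gao (2024); Diakonikolas et al. (2025) | × | × | × | ✓ |
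| Diakonikolas et al. (2026) | ✓ | × | × | ✓ |
| Liu et al. (2023); Anderson et al. (2025) | ✓ | × | ✓ | × |
| DP-RoLL | ✓ | ✓ | ✓ | × |
| DP-SiFT | ✓ | ✓ | ✓ | ✓ |

## B Technical Details

### B.1 Preliminaries

We use four standard facts.

**(F1)** Suppose a score $s$ on a finite set $\mathcal A$ changes by at most $b$ when one record changes. Sampling in proportion to $e^{\epsilon's/(2b)}$ is $\epsilon'$-DP. With probability at least $1-\beta$, the sampled score is within $2b\log(|\mathcal A|/\beta)/\epsilon'$ of the maximum (McSherry & Talwar, 2007).

**(F2)** The unit-norm $p\times m$ matrices of rank at most $s$ have a $u$-net of at most $(9/u)^{(p+m+1)s}$ points (Candès & Plan, 2011, Lemma 3.1). Discretizing the norm shows that $\mathcal L_{2r}$ has size $C_0d$.

**(F3)** For standard Gaussian $x$, the form $b=x^\top Mx$ satisfies $\mathbb Eb=\operatorname{tr}M$ and $\mathbb Eb^2\le(\operatorname{tr}M)^2+2\|M\|^2$. Hypercontractivity gives $\mathbb Eb^4\le81(\mathbb Eb^2)^2$ (Janson, 1997). By Hölder's inequality, $\mathbb E|b|\ge(\mathbb Eb^2)^{1/2}/9$.

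**(F4)** If $\phi$ is 2-Lipschitz with $\phi(0)=0$, and $\sigma_i$ are independent random signs, then
$$\mathbb E\sup_f|\operatorname{av}\phi(f(x_i))-\mathbb E\phi(f(x))|\le8\,\mathbb E\sup_f|\operatorname{av}\sigma_if(x_i)|$$
by symmetrization and contraction (Ledoux & Talagrand, 1991).

### B.2 Proof of Theorem 2

Fix the auxiliary vectors $g_{ij}$ and all earlier outputs. The nets and subspaces are then fixed, and the $i$-th summand of (3) or (4) depends only on record $i$. The sensitivities are at most $2e^{5\lambda^2/2}/n$ and $4/n$, respectively. By (F1), each call to Select is $\epsilon/3$-DP and each of the $k$ draws is $\epsilon/(3k)$-DP. All branching depends only on public parameters. Composition proves the claim. □

### B.3 Proof of Theorem 3

Take $c_1$ and $C_1\ge1$ from Lemma B.2. The constant $C_2\ge1$ arises in Step 5. We then choose $c_0,\alpha_0$ small and $\lambda_0$ large. Each of the six events below fails with probability at most $10^{-4}$.

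If $\eta_d>c_0$, the claim is trivial. Otherwise (B.7) holds, and Lemma B.2 gives
$$\|A_0-B^*\|\le C_1(\alpha+e^3\eta_{C_0d}).$$
If no $\lambda\ge\lambda_0$ satisfies (5), then $\alpha\lesssim\eta_d$ and we are done. In the remaining case, $\alpha\le\rho\le1$, and $R=(B^*-A_0)/\rho$ lies in the unit ball of $\mathcal L_{2r}$.

**Step 1: concentration.** Consider the functions
$$s,\qquad \phi_0(s)=\min(|s|,\zeta s^2),\qquad (|s|-j\zeta/\sqrt\alpha)_+\quad(j=0,\dots,2\lambda).$$
Since $\sqrt{p/n}\le\zeta^{20}$, Lemma B.1 and Markov's inequality show that, simultaneously for all these functions $\phi$,
$$\sup_{\|M\|_*\le1}\big|\operatorname{av}\phi(x_i^\top Mx_i)-\mathbb E\phi(x^\top Mx)\big|\le1/k. \tag{B.1}$$

Condition on $(X,\Gamma,A_0)$. Let $\mathcal O=\{i:\gamma_i\ne0\}$ and let $\mathcal I$ be its complement. The vectors $z_i^{(1)},z_i^{(2)},z_i^{(3)}$ are independent $N(u_i,5I)$, where $u_i=\rho R^\top x_i+\gamma_i$.

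For a fixed sequence $M_1,\dots,M_{l-1},M$ in $\mathcal N$, put $\bar w_{i,l-1}=\mathbb Ew_{i,l-1}$. The mean of (4) is
$$\bar\Phi_l(M)=\operatorname{av}\bar w_{i,l-1}(\psi_i^2+\zeta^2\psi_i),\qquad \psi_i=e^{-5\zeta^2\|\delta_i\|^2/2}\sin(\zeta\langle u_i,\delta_i\rangle).$$
There are at most $k|\mathcal N|^k$ sequences, and $\log|\mathcal N|\lesssim d\log\lambda$. Hoeffding's inequality bounds all deviations $|\Phi_l-\bar\Phi_l|$ by $Ck\eta_d\log\lambda$. By (F1), the same quantity bounds all $k$ selection losses. It is at most $\rho\zeta^4/3$ by (5). Along the selected sequence, therefore,
$$\bar\Phi_l(M_l)\ge\max_M\bar\Phi_l(M)-\rho\zeta^4. \tag{B.2}$$
Steps 2–4 are deterministic and hold for every sequence.

**Step 2: clean rows keep their weight.** For $j<l$, the construction of $\mathcal W_j$ gives $\operatorname{tr}(\Delta_l\Delta_j^\top)=0$ and $\|\Delta_l\Delta_j^\top\|\le1/k$. By (F3) and (B.1),
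$$\operatorname{av}|\langle\delta_{il},\delta_{ij}\rangle|\le3/k,\qquad \operatorname{av}\|\delta_{il}\|^2\le2.$$
Since $\|v_{il}\|\le1$, we have $\langle v_{il},v_{ij}\rangle^2\le\zeta^2|\langle\delta_{il},\delta_{ij}\rangle|$. Hence $\operatorname{av}\|K_{il}\|^2\le5\zeta^2k$. At most $5\zeta^2n$ rows have $\|K_{il}\|>\sqrt k$.

The variable $Q_{il}$ has mean and variance
$$\mu_{il}=u_i^\top K_{il}u_i,\qquad \operatorname{Var}Q_{il}=50\|K_{il}\|^2+20\|K_{il}u_i\|^2. \tag{B.3}$$
On the remaining rows, $\mathbb P(Q_{il}>h)\le\mathbb E|Q_{il}|/h\le C\zeta^2(1+\|u_i\|^2)$. Since $\operatorname{av}_{\mathcal I}\|u_i\|^2\le2\rho^2$,
$$\operatorname{av}_{\mathcal I}(1-\bar w_{il})\le C\zeta^2. \tag{B.4}$$

**Step 3: unexplained error produces a large score.** Let $\kappa=\operatorname{dist}(R,\mathcal W_{l-1})$. Choose $M\in\mathcal N$ within $\zeta$ of $R$. Then $\Delta=\Delta(M)$ satisfies $\langle R,\Delta\rangle\ge\kappa-2\zeta$. Write $\bar w_i=\bar w_{i,l-1}$ and
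$$b_i=x_i^\top R\Delta^\top x_i,\qquad a_i=\tfrac12(\|R^\top x_i\|^2+\|\Delta^\top x_i\|^2)\ge|b_i|.$$
Both quadratic forms have nuclear norm at most 1.

For $s\ge0$, we have $|e^{-s}\sin z-z|\le|z|\min(2,s+|z|)$. Also $(1-\bar w_i)a_i\le(1-\bar w_i)/\zeta+\phi_0(a_i)$. Thus, for $i\in\mathcal I$,
$$|\bar w_i\psi_i-\zeta\rho b_i|\le\zeta\rho\{7\phi_0(a_i)+(1-\bar w_i)/\zeta\}.$$
By (F3) and (B.1), $\operatorname{av}\phi_0(a_i)\le4\zeta$. Together with (B.4), this gives
$$\operatorname{av}_{\mathcal I}|\bar w_i\psi_i-\zeta\rho b_i|\le C\rho\zeta^2. \tag{B.5}$$

Next we account for the removal of the rows in $\mathcal O$. Let $\tau^2=\mathbb E(x^\top R\Delta^\top x)^2\le3$ for a fresh Gaussian $x$. Take $j=\max(1,\lceil\tau/\zeta\rceil)$ and $\ell=j\zeta/\sqrt\alpha$. Since $(|s|-\ell)_+\le s^2/(4\ell)$, (B.1) gives
$$\operatorname{av}_{\mathcal O}|b_i|\le\alpha\ell+\tau^2/(4\ell)+1/k\le2\sqrt\alpha\,\tau+2\zeta.$$
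For small $\alpha_0$, (F3) and (B.1) now yield
$$\operatorname{av}_{\mathcal I}|b_i|\ge\tau/10-3\zeta,\qquad \operatorname{av}_{\mathcal I}b_i\ge\kappa-2\sqrt\alpha\,\tau-5\zeta.$$

On $\mathcal O$, use $\psi^2+\zeta^2\psi\ge-\zeta^4/4$. On $\mathcal I$, use (B.5) and $\operatorname{av}_{\mathcal I}\bar w_i\psi_i^2\ge(\operatorname{av}_{\mathcal I}\bar w_i|\psi_i|)^2$. With $\tau'=(\tau/10-C\zeta)_+$, we obtain
$$\bar\Phi_l(M)\ge(\zeta\rho\tau')^2+\rho\zeta^3(\kappa-20\sqrt\alpha\,\tau'-C'\zeta)-\alpha\zeta^4/4.$$
Completing the square shows that the two terms containing $\tau'$ sum to at least $-100\alpha\zeta^4$. Since $\alpha\le\rho$ and $\mathcal W_{l-1}\subset\mathcal W_k$,
$$\max_M\bar\Phi_l(M)\ge\rho\zeta^3\{\operatorname{dist}(R,\mathcal W_k)-C\zeta\}. \tag{B.6}$$

**Step 4: the selected scores have a small average.** Let $\psi_{il}$ be the value of $\psi_i$ at $M_l$, and let $S_i=\sum_l\bar w_{i,l-1}\psi_{il}^2$. Note that $|\psi_{il}|\le\min(1,|\langle u_i,v_{il}\rangle|)$. By Cauchy–Schwarz,
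$$\frac1k\sum_l\bar\Phi_l(M_l)\le\operatorname{av}\big(S_i/k+\zeta^2\sqrt{S_i/k}\big).$$

For a clean row, let $l\le k$ be the last index with $\|K_{i,l-1}\|\le\sqrt k$. Then $S_i\le\mu_{il}\le2\sqrt k\|u_i\|^2$. Hence $\operatorname{av}_{\mathcal I}S_i/k\le4\rho^2\zeta^7$, and the clean rows contribute at most $C\rho\zeta^{11/2}$.

For an outlying row, suppose $\|K_{il}\|\le\sqrt k\le h$ and $\mu_{il}\ge2h$. Then (B.3) gives $\operatorname{Var}Q_{il}\le45h\mu_{il}$. Chebyshev's inequality yields $\bar w_{il}\le\min(1,180h/\mu_{il})$, and this bound is trivial in the other cases.

Put $P_l=\sum_{j\le l}\psi_{ij}^2$. Then $P_l\le\mu_{il}$ and $P_l\le P_{l-1}+1$, so
$$S_i\le360h\sum_l\frac{P_l-P_{l-1}}{1+P_l}\le360h\log(1+k).$$
Since $h/k=\zeta^5$, the outlying rows contribute at most $C\alpha\zeta^{9/2}\sqrt{\log\lambda}$. For large $\lambda_0$, it follows that $k^{-1}\sum_l\bar\Phi_l(M_l)\le\rho\zeta^4$.

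**Step 5: final selection.** Step 4, (B.2) and (B.6) give $\operatorname{dist}(R,\mathcal W_k)\le C_2\zeta$. The final candidate set is therefore within $t=C_2\rho/\lambda$ of $B^*$. Given $(X,\Gamma)$, this set is independent of copy 4.

We have $\alpha\le\lambda t=2C_1C_2\alpha\le c_1$. For $q=2pk^3$, (5) gives
$$t\ge e^{4\lambda^2}\eta_p/\lambda\ge2k^3e^{3\lambda^2}\eta_p\ge e^{3\lambda^2}\eta_q.$$
Lemma B.2 yields $\|\hat B-B^*\|\lesssim\alpha/\lambda$. Finally, maximality of $\lambda$ gives $1/\lambda\lesssim(\eta_d/\alpha)^{1/20}+L^{-1/2}$. □

### B.4 Proof of Theorem 4

We apply Lemma B.3 to three families. In each, differentiation under the integral shows that the score has mean zero.

The first two families use matrices supported on the first $r$ rows or the first $r$ columns, whichever gives the larger space. Its dimension is $D=r\max(p,m)$, so $\eta_D\ge\eta_d/2$.

**The term $\eta_d$.** Take $\gamma=0$. Then $\iota=1$, and we may choose $t=1\wedge(\eta_D/48)$.

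**The term $\sqrt{\alpha\eta_d}$.** We may assume $\eta_d\le\alpha$, since otherwise the first term dominates. Put $a=\alpha/1000$, $\mu=B^\top x$ and $b=\mu/a$. Let $\gamma=-b$ with probability $a$, and $\gamma=0$ otherwise.

Write $\varphi$ for the standard Gaussian density and $z=y-\mu$. The conditional density is $f=(1-a)\varphi(z)+a\varphi(z+b)$. Its derivative when $\mu$ moves in direction $\dot\mu$ is
$$\dot f=(1-a)\{\langle z,\dot\mu\rangle\varphi(z)-\langle z+b,\dot\mu\rangle\varphi(z+b)\}.$$
Using $f\ge(1-a)\varphi(z)$ and evaluating the Gaussian integrals,
$$\int\frac{\dot f^2}{f}\le(e^{\|b\|^2}-1)\|\dot\mu\|^2+e^{\|b\|^2}\langle b,\dot\mu\rangle^2\le2\|b\|^2e^{\|b\|^2}\|\dot\mu\|^2.$$
Now set $\dot\mu=\dot B^\top x$ and average over $x$. If $\|B\|\le t\le a/4$, then $\mathbb Ee^{3\|b\|^2}\le2$, and Hölder's inequality allows $\iota=Ct/a$. Thus $t=c\sqrt{\alpha\eta_d}$ satisfies the lemma.

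**The term $\alpha/\sqrt L$.** Let $B$ have first column $\beta$ and all other columns zero, so $D=p$. Only the first response is shifted. Put $a=c\alpha$ and $t=a/\omega$, where $\omega\ge1$ is chosen below. For $u=\langle\beta,x\rangle$, we construct the law $\nu_u$ of the shifted mean in two stages.

First, let $g=g(u)=a(1+u^2/t^2)$. Let $\chi_u$ put mass $1/(1+g)$ at $u$ and mass $g/(1+g)$ at $-u/g$. This law has mean zero and variance $v(u)=u^2/g\le t^2/a$. It spends more of the contamination budget on rows with large $|u|$.

Second, we cancel the low frequencies of $\chi_u$. Fix a real even Schwartz function $G_0$ with $0\le\hat G_0\le1$ and $\hat G_0=1$ on $[-1,1]$. Put $G(y)=\omega G_0(\omega y)e^{-y^2}$. For $j\le2$, we have $|G^{(j)}(y)|\le C\omega^{j+1}/(1+\omega^2y^2)$. Consequently,
$$|G(y-s)-G(y)+sG'(y)|\le\frac{Cs^2\omega^3}{1+\omega^2y^2}\qquad\text{for all }s,y.$$
This follows from Taylor's theorem if $\omega|s|\le(1+\omega|y|)/2$, and by bounding the three terms separately otherwise. Integrating against $\chi_u$ gives
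$$|\chi_u*G-G|(y)\le V(y):=\frac{Ca\omega}{1+\omega^2y^2}.$$
Therefore
$$\nu_u=\frac{\chi_u+(V+G-\chi_u*G)\,dy}{Z},\qquad Z=1+\int V\le2,$$
is a probability measure. Draw from $\nu_u$, and let the shift be the draw minus $u$. For $\|\beta\|\le t$, the shift is nonzero with probability at most $\mathbb Eg(u)+\int V\le Ca\le\alpha/1000$.

It remains to bound the Fisher information of $f_u=\nu_u*\varphi$. With $H=\varphi-G*\varphi$, we have $Z\,\partial_uf_u=\partial_u(\chi_u*H)$.

For $W\sim N(0,2)$, the Fourier transform of $G$ is $\hat G(s)=\mathbb E\hat G_0((s-W)/\omega)$. Hence
$$|\hat H(s)|\le e^{-s^2/2}\,\mathbb P(|s-W|>\omega).$$
Fourier inversion gives $|H^{(j)}|\le Ce^{-c\omega^2}$ for $j\le3$. On the other hand, $|G(y)|\le C\omega e^{-y^2}$ and $|\varphi^{(j)}(y)|\le Ce^{-0.49y^2}$ give $|H^{(j)}(y)|\le C\omega e^{-0.32y^2}$. The geometric mean of these bounds, with weights $1/16$ and $15/16$, yields
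$$|H^{(j)}(y)|\le Ce^{-c\omega^2}e^{-0.3y^2},\qquad j\le3.$$

The integral formula for a second divided difference reads
$$(\chi_u*H)(y)-H(y)=v(u)\iint_{s_1,s_2\ge0,\ s_1+s_2\le1}H''(y-s_1u+s_2u/g)\,ds_1ds_2.$$
Here $|u/g|\le1$, $|v'|\le t/a\le1$, and $v\{1+|(u/g)'|\}\le2t^2/a^2\le2$. With $U=1+|u|$, we obtain
$$|\partial_uf_u(y)|\le Ce^{-c\omega^2}e^{-0.3(|y|-U)_+^2},\qquad f_u(y)\ge\tfrac12(\chi_u*\varphi)(y)\ge ce^{-(|y|+U)^2/2}.$$
Since $0.6>1/2$, it follows that $\int(\partial_uf_u)^2/f_u\le Ce^{-2c\omega^2}e^{Cu^2}$.

Multiply by $xx^\top$ and average over $x$. Because $\|\beta\|\le t$ is below a small constant, we may take $\iota=Ce^{-c\omega^2}$. Choosing $\omega=C'\sqrt L$ gives $t\iota\le\eta_p/48$ and $t\asymp\alpha/\sqrt L$. □

### B.5 Proofs of Corollaries 5 and 6

If $\alpha\le\eta_d$, both bounds have order $1\wedge\eta_d$. Otherwise put $s=\alpha/\eta_d>1$. Since $\eta_d\le(d/p)\eta_p$, we have $L\le\log(e+s)+\log(d/p)$. The ratio of the middle term of (6) to its last term is
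$$s^{-1/20}\sqrt L\lesssim1+s^{-1/20}\sqrt{\log(d/p)}.$$
This proves Corollary 5.

For $s\ge1$, the inequality $\eta_q\le\alpha/s$ implies $n\ge sn_q/2$, and it follows from $n\ge4s^2n_q$. Applying this to the terms of (6) and (7) proves Corollary 6. □

### B.6 Technical Lemmas

**Lemma B.1.** *Let $n\ge p$, and let $\phi$ be 2-Lipschitz with $\phi(0)=0$. The supremum in (B.1) has expectation at most $C\sqrt{p/n}$. If $p/n$ is below a small constant, then with probability at least $1-10^{-4}$,*
$$\operatorname{av}\|\Delta^\top x_i\|^2\le2\|\Delta\|^2,\qquad\operatorname{av}\|\Delta^\top x_i\|\ge0.7\|\Delta\|\qquad\text{for all }\Delta. \tag{B.7}$$

*Proof.* By (F4), the expectation is at most $8\,\mathbb E\|\operatorname{av}\sigma_ix_ix_i^\top\|_{\rm op}$. Bernstein's inequality on a $1/4$-net of the sphere bounds this by $C\sqrt{p/n}$. Taking $\phi(s)=s$ and applying Markov's inequality gives the first part of (B.7).

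Likewise, (F4) for linear forms shows that $\operatorname{av}|\langle u,x_i\rangle|\ge\sqrt{2/\pi}-C\sqrt{p/n}\ge0.7$ for all unit vectors $u$. Suppose $\|\Delta\|=1$, with singular values $s_j$ and left singular vectors $u_j$. Concavity of the square root gives $\|\Delta^\top x\|\ge\sum_js_j^2|\langle u_j,x\rangle|$, which proves the second part. □

**Lemma B.2.** *There are constants $c_1,C_1$ with the following property. Fix $(X,\Gamma)$ satisfying (B.7). Suppose that $\mathcal L$ has size $q$, $\operatorname{dist}(B^*,\mathcal C)\le t$, $\lambda\ge1$, and*
$$\alpha\le\lambda t\le c_1,\qquad t\ge e^{3\lambda^2}\eta_q.$$
*Then $\mathrm{Select}(\mathcal C,\mathcal L,t,\lambda)$ is within $C_1t$ of $B^*$ with probability at least $1-10^{-4}$.*

*Proof.* Put $J=e^{5\lambda^2/2}$, $R_A=B^*-A$ and $\theta_i=\Delta^\top x_i/\|\Delta^\top x_i\|$. Each statistic in (3) averages independent terms bounded by $J$. Its mean is within $2\alpha$ of $\operatorname{av}\sin(\omega\langle R_A^\top x_i,\theta_i\rangle)$.

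Some $A_*\in\mathcal A$ has $\|R_{A_*}\|\le2t$. By (B.7), all its statistics have mean at most $6\lambda t$. Hoeffding's inequality over $\Omega\times\mathcal U$ gives $s(A_*)\le C\lambda t$, except with probability $10^{-5}$.

Now suppose $jt\le\|R_A\|<(j+1)t$ for an integer $j\ge C_1$, where we take $C_1$ to be a large integer. Since $A-A_*\in\mathcal L$ and $\mathcal A$ is $t$-separated, there are at most $(Cj)^q$ such points. Moreover, some $\Delta\in\mathcal U$ is within $1/20$ of $R_A/\|R_A\|$. By (B.7),
$$\operatorname{av}\langle R_A^\top x_i,\theta_i\rangle\ge(0.7\cdot0.95-\sqrt2/20)\|R_A\|\ge\|R_A\|/2.$$

Since $\|R_A\|\le3$, some $\omega\in\Omega$ satisfies $\min(\lambda\|R_A\|,1/16)\le\omega\|R_A\|\le1/8$. Using $\sin z\ge z-z^2$ and (B.7), the corresponding statistic has mean at least
$$\omega\|R_A\|/4-2\alpha\ge g_A:=\min(\lambda\|R_A\|/8,\ 1/128).$$
We have $g_A\ge jt/384$. For large $C_1$ and small $c_1$, we also have $g_A\ge4C\lambda t$.

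By Hoeffding's inequality, $\mathbb P(s(A)<g_A/2)\le e^{-ng_A^2/(8J^2)}\le e^{-cj^2q}$. If $s(A)\ge g_A/2$ and $s(A_*)\le g_A/4$, then $A$ is selected with probability at most $e^{-n\epsilon g_A/(48J)}\le e^{-cjq}$. The total failure probability is therefore at most
$$10^{-5}+2\sum_{j\ge C_1}(Cj)^qe^{-cjq}\le10^{-4}.\qquad\square$$

The last lemma combines the van Trees argument (Gill & Levit, 1995) with the score attack (Cai et al., 2023).

**Lemma B.3.** *Let $\mathcal T$ be a $D$-dimensional linear space of matrices of rank at most $r$. Let $t\le1$ and $\delta\le\epsilon^2/D$. For each $B\in\mathcal T$ with $\|B\|\le t$, fix a law of $\gamma$ given $x$ such that $\mathbb P(\gamma\ne0)\le\alpha/1000$. Suppose the density of $(x,y)$ is positive and continuously differentiable in $B$, with mean-zero score and Fisher information at most $\iota^2I$. If $t\iota\le\eta_D/48$, then $\mathfrak R\ge t/10$.*

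*Proof.* Identify $\mathcal T$ with $\mathbb R^D$. Give $B$ the product prior $\Pi$ whose coordinates have density $b^{-1}\cos^2(\pi s/(2b))$ on $[-b,b]$, where $b=t/\sqrt D$. Then $\mathbb E\|\nabla\log\Pi\|^2=\pi^2D^2/t^2$.

Draw the records independently given $B$, and let $S_i$ be the score of record $i$. Projecting if necessary, assume that the private estimator lies in the ball of radius $t$ in $\mathcal T$. Put $F_i=\langle\hat B-B,S_i\rangle$. Integration by parts gives
$$D=\mathbb E\langle\hat B-B,\nabla\log\Pi\rangle+\sum_i\mathbb EF_i. \tag{B.8}$$
By Cauchy–Schwarz, $\sum_i\mathbb EF_i\le2t\iota\sqrt{nD}$.

For a second bound, define $F_i'$ by resampling record $i$ inside $\hat B$ while keeping $S_i$. Then $\mathbb EF_i'=0$ and $\mathbb E|F_i'|\le2t\iota$. Both $F_i$ and $F_i'$ have $L^2$ norm at most $\sigma=2t\iota\sqrt D$.

Apply the definition of DP to the upper and lower tail events of $F_i$ and $F_i'$, and integrate over the threshold $u$. In each comparison, the additive error is at most $\min(\delta,\sigma^2/u^2)$, whose integral is $2\sigma\sqrt\delta$. Hence
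$$\mathbb EF_i\le(e^\epsilon-1)\mathbb E|F_i'|+4\sigma\sqrt\delta\le12\epsilon t\iota.$$

The two bounds give $\sum_i\mathbb EF_i\le24t\iota D/\eta_D\le D/2$. By (B.8), $\mathbb E\|\hat B-B\|^2\ge t^2/(4\pi^2)$. Since the error is at most $2t$, it exceeds $t/10$ with probability greater than $0.003$.

Finally, replace $\Gamma$ by zero whenever it has more than $\alpha n$ nonzero rows. By Markov's inequality, this happens with probability at most $0.001$. The resulting contamination is admissible, and for some $B$ the failure probability still exceeds $0.002$. □
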